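# Limits of Path Coupling for Sampling Colorings

Claude

*Autonomous unpublished manuscript*

## Abstract

Vigoda sampled the $k$-colorings of a graph of maximum degree $\Delta$, for $k>\frac{11}{6}\Delta$, by applying path coupling to a chain that flips two-colored clusters. We show that neither a better reversible local chain nor a better metric can, by itself, take this approach below $k=1.489\ldots\Delta$. Our examples have large $\Delta$ and a number of vertices polynomial in $\Delta$. On them, every reversible chain that recolors at most a small constant times $\Delta$ vertices per step either fails the path coupling condition for the Hamming metric or has mixing time exponential in $\Delta$. Moreover, for all flip parameters with $p_1=1$, every Markovian coupling of the flip dynamics takes stretched exponential time.

## 1 Introduction

Let $G$ be a graph with $n$ vertices and maximum degree $\Delta$, and let $\Omega$ be the set of its proper $k$-colorings. The usual way to sample from $\Omega$ is to run a Markov chain. The simplest is the *Glauber dynamics*, which recolors one vertex at a time. Jerrum [10] proved by coupling that it mixes rapidly when $k>2\Delta$.

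Vigoda [15] passed this bound by changing the chain. His *flip dynamics* exchanges the two colors on a two-colored cluster, and a cluster of size $\alpha$ is flipped with weight $p_\alpha$. For suitable weights and $k>\frac{11}{6}\Delta$, two colorings that differ at one vertex can be coupled so that their expected Hamming distance decreases. Rapid mixing then follows by path coupling [3].

Chen, Delcourt, Moitra, Perarnau and Postle [5] proved that $\frac{11}{6}$ is optimal for the flip dynamics with the Hamming metric. They also lowered it slightly by changing the metric, and Carlson and Vigoda [4] reached $1.809$ in this way. The lower bound of [5] does not apply to other metrics. Nor does it apply to moves that involve more than two colors, or to weights that depend on the surroundings of a cluster.

Much smaller values of $k$ are now known to suffice. Boban et al. [2] proved $O(n\log n)$ mixing of the Glauber dynamics for $k\ge(1+\delta)\Delta$ and large $\Delta$, and Mizgerd [12] proved polynomial mixing for $k\ge\Delta+2$. Both proofs go through functional inequalities. It is natural to ask whether a well-chosen chain or metric would have given such results by Vigoda's direct argument.

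In this paper we prove a barrier for each of these two choices. Let $\kappa=1.489\ldots$ be the solution of
$$\kappa=2-e^{-1/\kappa}.$$
Call a chain on $\Omega$ *nonexpanding* if, from any two colorings that differ at one vertex, one step can be coupled so that the expected Hamming distance is at most $1$. This is the weakest form of the path coupling condition. In the language of [14], it is nonnegative curvature. Our first theorem covers all reversible chains with small moves.

**Theorem 1** *Fix $\epsilon>0$ and $g\ge7$. There is a $\zeta>0$ such that, for all large $k$, some bipartite graph with girth at least $g$, $n\le k^{4g}$ and $k\ge(\kappa-\epsilon)\Delta$ has the following property. Every nonexpanding chain on $\Omega$ that is reversible for the uniform distribution, and recolors at most $\zeta k$ vertices per step, has mixing time at least $e^{\zeta k}$.*

The transition probabilities may depend arbitrarily on the graph and on the whole coloring. In particular, the theorem covers heat-bath block dynamics with blocks of size up to $\zeta k$.

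For the flip dynamics we can dispense with the metric altogether.

**Theorem 2** *Fix $\epsilon>0$ and $g\ge7$. For all large $k$, some bipartite graph with girth at least $g$, $n\le k^{4g}$ and $k\ge(\kappa-\epsilon)\Delta$ has the following property. Take any parameters with $p_1=1$ and $0\le p_\alpha\le\alpha$, and any Markovian coupling of the flip dynamics, started from two independent uniform colorings. With probability $1-o(1)$, the two copies do not meet within $\exp(k^{1/18})$ steps.*

*For parameters that also satisfy $p_2\ge\frac16$, the same statement holds with $\frac32$ in place of $\kappa$.*

Thus path coupling gives no polynomial bound for these chains in any metric. The second statement includes Vigoda's parameters, where $p_2=\frac{13}{42}$. It also includes the single-cluster Wang–Swendsen–Kotecký algorithm [16], where $p_\alpha=\alpha$.

Both theorems limit a method of proof, since by [2] the Glauber dynamics mixes rapidly on our graphs. They exclude bounds that are polynomial in both $n$ and $k$, as Vigoda's is. They do not exclude bounds whose constants grow very quickly with $\Delta$.

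The constant $\kappa$ is Molloy's [13]. Building on Dyer and Frieze [6], he showed that coupling succeeds for the Glauber dynamics above $\kappa\Delta$ when the girth and degree are large. Hayes [8] reduced the required girth to six. The idea that step-by-step couplings of the Glauber dynamics stop at this point is not ours; it motivated the non-Markovian coupling of Hayes and Vigoda [9]. Our contribution is that larger moves do not lower the constant. Lower bounds for all Markovian couplings of a rapidly mixing chain go back to Kumar and Ramesh [11], and our proofs follow [5] in treating the design of a chain as a linear program.

## 2 Background

Write $\Phi$ for the Hamming distance, $N(v)$ for the neighborhood of $v$, and $\pi$ for the uniform distribution on $\Omega$. Write $\sigma\sim\tau$ if $\Phi(\sigma,\tau)=1$. A transition matrix $P$ is reversible for $\pi$ exactly when it is symmetric. Its *mixing time* is the number of steps needed to come within variation distance $1/(2e)$ of $\pi$ from every starting state.

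A *cluster* of a coloring is a pair of colors together with a component of the subgraph induced by those two colors. One step of the flip dynamics exchanges the two colors on at most one cluster. Each cluster of size $\alpha$ is the one flipped with probability $p_\alpha/(nk)$. This chain is symmetric.

We call a coupling of two copies of a chain *Markovian* if, given their joint history, each copy takes its next step according to $P$. The path coupling theorem [3] composes one-step couplings of neighboring states into a Markovian coupling of all pairs, and bounds its meeting time. So Theorem 2 is a lower bound on what path coupling can give in any metric. Enlarging the state space to improper colorings, as in [15], affects neither theorem, because proper colorings remain proper.

We use the following form of Bernstein's inequality. Consider at most $k$ independent random variables with uniformly exponential tails. For fixed $\eta>0$, their sum is within $\eta k$ of its mean with probability $1-e^{-\Omega(k)}$.

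## 3 The Graphs

Fix $x$ with $\frac23\le x<\ln2$ and put $q=e^{-x}$, so that $\frac12<q<0.52$. Our graphs have degrees close to $xk$. Note that $1/\kappa=0.6715\ldots$ lies in this range, and that
$$x\left(1-\tfrac q2\right)>\tfrac12\quad\text{if and only if}\quad x>1/\kappa. \tag{1}$$

We choose a graph and a coloring together. This is the planting method; see [1] and [12, Section 7]. Erdős and Sachs [7] showed that there is a $d$-regular graph of girth at least $g$ on at most $4d^g$ vertices. Taking a bipartite double cover, we get a $k^3$-regular bipartite graph $G_0$ with girth at least $g$ and $k^3\le n\le k^{4g}$.

Put $\lambda=x/k^2$ and $\rho=1-e^{-\lambda}$. Let $G$ contain each edge of $G_0$ independently with probability $\rho$, and let $\sigma$ be a uniformly random assignment of colors. Now condition on $\sigma$ being proper for $G$. The resulting law has three properties.

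- Given $G$, the coloring $\sigma$ is uniform on $\Omega$.
- The probability of $\sigma$ is proportional to $e^{-\lambda m}$, where $m$ is its number of monochromatic edges in $G_0$.
- Given $\sigma$, the other edges of $G_0$ lie in $G$ independently with probability $\rho$.

Let $y(v,c)$ be $\lambda$ times the number of $G_0$-neighbors of $v$ with color $c$. Its average over $c$ is $x$. Call $\sigma$ *$\eta$-balanced* if $|y(v,c)-x|\le\eta$ for all $v$ and $c$.

**Lemma 3** *For fixed $\eta>0$, $\sigma$ is $\eta$-balanced with probability $1-e^{-\Omega(k)}$.*

**Proof of Lemma 3:** Condition on the colors outside the $G_0$-neighborhood of $v$. The neighbors $w$ are then independent, and $w$ has color $c$ with probability proportional to $e^{-y(w,c)}$. Fix a small $t>0$. By Hoeffding's inequality and a union bound, with probability $1-e^{-\Omega(k)}$, all $v$ and $c$ satisfy
$$\left|y(v,c)-\frac{x}{k^3}\sum_{w}\frac{e^{x-y(w,c)}}{Z_w}\right|\le t,\qquad\text{where } Z_w=\frac1k\sum_{c'}e^{x-y(w,c')}.$$

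Let $x-a$ and $x+b$ be the smallest and largest values of $y$, so $0\le a\le x$ and $b\ge0$. Jensen's inequality and Hoeffding's lemma give $1\le Z_w\le e^{(a+b)^2/8}$. By convexity and $e^x<2$,
$$b\le x(e^a-1)+t\le a(e^x-1)+t\le a+t.$$
Therefore
$$a\le x\left(b+\tfrac{(a+b)^2}{8}\right)+t\le x\left(1+\tfrac x2\right)a+O(t)\le0.94\,a+O(t).$$
Hence $a$ and $b$ are $O(t)$, with an absolute constant. ∎

A color is *free* at $v$ if it appears neither on $v$ nor on its neighbors in $G$. Given $\eta,\eta_1>0$, call a proper coloring of $G$ *typical* if it has the following local uniformity properties, which are of the kind used in [6, 8, 13].

- **(T1)** Every vertex has $(q\pm\eta)k$ free colors. The two ends of every edge have $(q^2\pm\eta)k$ free colors in common.
- **(T2)** For every vertex $w$ and color $b\ne\sigma(w)$, the color $b$ is free at $(xq\pm\eta)k$ neighbors of $w$. Of these neighbors, $(xq^2\pm\eta)k$ have a color that appears only once in $N(w)$.
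- **(T3)** Every vertex has at most $(x+\eta)k$ neighbors. No set of at most $\eta_1k$ colors appears on more than $\eta k$ of them.

**Lemma 4** *For every $\eta>0$ there is an $\eta_1>0$ such that $\sigma$ is typical with probability $1-e^{-\Omega(k)}$.*

**Proof of Lemma 4:** Condition on an $\eta'$-balanced $\sigma$, with $\eta'$ small in terms of $\eta$. For $c\ne\sigma(w)$, the number $N_c$ of neighbors of $w$ with color $c$ is binomial. Its law tends to Poisson$(x)$ as $k\to\infty$ and $\eta'\to0$, and it has uniformly exponential tails.

Each count in (T1) is a sum over colors of independent indicators, with means close to $q$ and $q^2$ respectively.

In (T2), group the neighbors of $w$ by their color $c\notin\{b,\sigma(w)\}$. Different colors involve disjoint sets of edges. Each neighbor independently has $b$ free with probability close to $q$. So the means per color are close to $xq$ and to $\Pr[N_c=1]\,q\approx xq^2$.

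For (T3), consider $\sum_cN_c$ and $\sum_c(N_c-K)^+$. Choose the constant $K$ so that the second sum has mean at most $\eta k/4$, and put $\eta_1=\eta/(2K)$.

Bernstein's inequality and a union bound finish the proof. ∎

## 4 Analysis of Local Chains

In this section $1/\kappa<x<\ln2$. For each ordered pair $\sigma\sim\tau$ we define a 1-Lipschitz function $f_{\sigma\tau}$ on $\Omega$. A nonexpanding chain cannot increase the expected difference of this function between the two copies. We show that, after summing over all pairs, every small move taken together with its reverse does increase it.

Let $\sigma$ and $\tau$ differ at $v$, with $\sigma(v)=r$ and $\tau(v)=b$. For $w\in N(v)$, call the vertices of $N(w)\setminus\{v\}$ the *children* of $w$. Let $m(w,c)$ be the number of children with color $c$ in $\sigma$. Define $\phi(i,j)$ by the table

| | $j=0$ | $j\ge1$ |
|---|---|---|
| $i=0$ | $1/2$ | $1$ |
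| $i=1,2$ | $1$ | $5/4$ |
| $i\ge3$ | $2/3$ | $2/3$ |

and put
$$\phi_w=\phi\big(m(w,b),m(w,r)\big),\qquad \phi'_w=\phi\big(m(w,r),m(w,b)\big).$$

For $\xi\in\Omega$, let $F(\xi)$ be the number of $w\in N(v)$ with no child colored $b$ in $\xi$, minus the number with no child colored $r$. Put
$$h(\xi)=\tfrac14\operatorname{sgn}\big(F(\xi)-F(\sigma)\big),$$
where $\operatorname{sgn}0=0$. Neither $F$ nor $h$ depends on the colors that $\xi$ gives to $v$ and $N(v)$.

We first define $f=f_{\sigma\tau}$ on the following classes of proper colorings $\xi$.

- **Class $O$:** $\xi(v)=r$, and no neighbor of $v$ has color $b$. Put $f(\xi)=\frac12+h(\xi)$.
- **Class $B$:** $\xi^{-1}(r)=\sigma^{-1}(r)$, exactly one neighbor $w$ of $v$ has color $b$, and $\xi$ agrees with $\sigma$ on the children of all other neighbors. Put $f(\xi)=\frac12+\phi_w$.
- **Class $A_j$:** $\xi(v)\notin\{r,b\}$, $\xi^{-1}(b)=\sigma^{-1}(b)$, and the set $W$ of neighbors of $v$ with color $r$ has size $j$. Put $f(\xi)=\frac12+\gamma$, where
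$$\gamma=\begin{cases}-\frac12&\text{if } j=0,\\ -\phi'_w&\text{if } W=\{w\},\\ 0&\text{if } j=2\text{ and }m(w,r)=0\text{ for both }w\in W,\\ -\frac14&\text{if } j=2\text{ otherwise},\\ \frac34&\text{if } j\ge3.\end{cases}$$

Let $O',B',A'_j$ be the corresponding classes for the pair $(\tau,\sigma)$, and on them put $f_{\sigma\tau}=-f_{\tau\sigma}$. For example, $f=-\frac12+h$ on $O'$. The only classes that overlap are $A_0$ and $A'_0$, and both give the value $0$. Note that $f(\sigma)=\frac12$ and $f(\tau)=-\frac12$.

**Claim 5** *On the union of these classes, $|f(\xi)-f(\xi')|\le\Phi(\xi,\xi')$.*

Extend $f$ to $\Omega$ by the formula $\min_{\xi'}\big(f(\xi')+\Phi(\xi,\xi')\big)$, truncated to $[-\frac74,\frac74]$. The extension is 1-Lipschitz. We do this for one ordering of each pair, and keep $f_{\tau\sigma}=-f_{\sigma\tau}$. Now define
$$T(\sigma,\xi)=\sum_{\tau\sim\sigma}\left(f_{\sigma\tau}(\xi)-\tfrac12\right).$$
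Then $T(\sigma,\sigma)=0$ and $|T|\le\frac94nk$. Everything rests on the next lemma.

**Lemma 6** *Let $\eta$ be sufficiently small in terms of $x$, and put $\zeta_0=\min(\eta,\eta_1/2)$. If $\sigma$ and $\xi$ are typical and $1\le\Phi(\sigma,\xi)\le\zeta_0k$, then for large $k$,*
$$T(\sigma,\xi)+T(\xi,\sigma)\ge1.$$

**Proof of Theorem 1:** Take $x$ close to $1/\kappa$ and $\eta$ small. By Lemma 4 we can fix a graph $G$ on which the atypical colorings have measure $e^{-\Omega(k)}$. By (T3), $k\ge(\kappa-\epsilon)\Delta$.

Let $P$ be a chain as in the theorem, with $\zeta\le\zeta_0$. For $\sigma\sim\tau$, let $(\sigma',\tau')$ be the coupled next states. Then
$$E[f_{\sigma\tau}(\sigma')]+E[f_{\tau\sigma}(\tau')]=E[f_{\sigma\tau}(\sigma')-f_{\sigma\tau}(\tau')]\le E[\Phi(\sigma',\tau')]\le1.$$
Summing over unordered pairs gives $\sum_{\sigma,\xi}P(\sigma,\xi)T(\sigma,\xi)\le0$. Since $P$ is symmetric,
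$$\sum_{\sigma\ne\xi}\pi(\sigma)P(\sigma,\xi)\big(T(\sigma,\xi)+T(\xi,\sigma)\big)\le0.$$

The terms in which $\sigma$ or $\xi$ is atypical have total mass $e^{-\Omega(k)}$. Since $|T|$ is polynomial in $k$, their contribution is also $e^{-\Omega(k)}$ in absolute value. By Lemma 6, the remaining terms must have total mass $e^{-\Omega(k)}$.

So the stationary chain moves with probability $e^{-\Omega(k)}$, and some state is left with at most that probability per step. From this state the chain needs $e^{\Omega(k)}$ steps to mix. Decreasing $\zeta$ if necessary gives the theorem. ∎

**Proof of Lemma 6:** Let $U$ be the set on which $\sigma$ and $\xi$ differ. Call a color *involved* if it appears on $U$ in $\sigma$ or in $\xi$. There are at most $2|U|\le\eta_1k$ involved colors. Put $\bar\phi_i=q\,\phi(i,0)+(1-q)\,\phi(i,1)$, so that
$$\bar\phi_0=1-\tfrac q2,\qquad\bar\phi_1=\bar\phi_2=\tfrac{5-q}{4},\qquad\bar\phi_i=\tfrac23\quad(i\ge3).$$
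The constants in $O(\cdot)$ in this proof are absolute.

Define a bipartite graph $\Gamma$ with two vertices $u^-,u^+$ for each $u\in U$. Join $v^-$ to $w^+$ when $vw$ is an edge of $G$ and $\xi(w)=\sigma(v)$. Since $\xi$ is proper, $\deg w^+$ is the number of all neighbors of $w$ that have color $\xi(w)$ in $\sigma$. Reversing the move exchanges the two sides of $\Gamma$.

The terms of $T(\sigma,\xi)$ are indexed by the pairs $(v,b)$ with $b$ free at $v$ in $\sigma$. We divide them into three kinds.

• *Suppose $v\notin U$ and $b$ is also free at $v$ in $\xi$.*

Then $\xi$ is in class $O$, and the term is $\frac14\operatorname{sgn}(F(\xi)-F(\sigma))$. The same pair $(v,b)$ occurs in $T(\xi,\sigma)$, with the same function $F$ and the opposite sign. All terms of this kind cancel.

• *Suppose $v\notin U$ and $b$ is not free at $v$ in $\xi$.*

Then $b=\xi(w)$ for some neighbor $w\in U$ of $v$. Fix $w\in U$, and consider all its neighbors $v$ at which $b=\xi(w)$ is free in $\sigma$. Discard $v$ if it lies in $U$, or is joined to $U$ by a path of length one or two that avoids $w$. Since the girth is at least $7$, this discards at most $3|U|$ vertices. Also discard $v$ if $\sigma(v)$ is involved. By (T3), this discards at most $\eta k$ more.

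For each remaining $v$, the coloring $\xi$ is in class $B$, and $w$ is the only neighbor of $v$ in $U$. The term is $\phi(\deg w^+,m(w,r))$. Here $m(w,r)=0$ exactly when $\sigma(v)$ appears once in $N(w)$. By (T2), the terms belonging to $w$ add up to
$$kqx\,\bar\phi_{\deg w^+}+O(\eta k).$$

• *Suppose $v\in U$.*

Unless $b$ is involved, $\xi$ is in class $A_j$ with $j=\deg v^-$. For $w\in W$ we have $m(w,r)=\deg w^+-1$, and $m(w,b)=0$ exactly when $b$ is free at $w$ in $\sigma$. By (T1), the terms belonging to $v$ add up to $kq\,\bar\gamma(v^-)+O(\eta k)$. Here, for any vertex $t$ of $\Gamma$,
$$\bar\gamma(t)=\begin{cases}-\frac12&\text{if }\deg t=0,\\ -\bar\phi_{\deg t'-1}&\text{if }t\text{ is a leaf with neighbor }t',\\ 0&\text{if }\deg t=2\text{ and both neighbors are leaves},\\ -\frac14&\text{if }\deg t=2\text{ otherwise},\\ \frac34&\text{if }\deg t\ge3.\end{cases}$$

Adding the same expressions for the reverse move, we get
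$$T(\sigma,\xi)+T(\xi,\sigma)=kq\sum_{t\in\Gamma}\big(x\bar\phi_{\deg t}+\bar\gamma(t)\big)+O(\eta k|U|). \tag{2}$$

Partition $\Gamma$ into groups. A group is an isolated vertex, an isolated edge, or a vertex of degree $j\ge2$ together with its $\ell\le j$ neighbors that are leaves. We bound the contribution of each group to the sum in (2), using (1), $x>\frac23$, $q>\frac12$ and $1<\bar\phi_1<\frac98$.

| Group | Contribution |
|---|---|
| isolated vertex | $x\bar\phi_0-\frac12>0$ |
| isolated edge | $2(x\bar\phi_1-\bar\phi_0)>\frac{2q-1}{3}>0$ |
| $j=2,\ \ell=2$ | $(3x-2)\bar\phi_1>0$ |
| $j=2,\ \ell\le1$ | at least $(2x-1)\bar\phi_1-\frac14>\frac1{12}$ |
| $j=3$ | at least $\frac{2x}{3}+\frac34-3(1-x)\bar\phi_1>\frac49+\frac34-\frac98>0$ |
| $j\ge4$ | $\frac{2x}{3}+\frac34+\ell\,(x\bar\phi_1-\frac23)$, where $x\bar\phi_1>\frac23$ |

So there is an $\epsilon_0>0$, depending only on $x$, such that each group contributes at least $\epsilon_0$ times its size. The right side of (2) is therefore at least $(2q\epsilon_0-O(\eta))\,k|U|$. ∎

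**Proof of Claim 5:** The values of $f$ are as follows, and the primed classes have the opposite ranges.

| $O$ | $B$ | $A_0$ | $A_1$ | $A_2$ | $A_j,\ j\ge3$ |
|---|---|---|---|---|---|
| $[\frac14,\frac34]$ | $[1,\frac74]$ | $0$ | $[-\frac34,0]$ | $\{\frac14,\frac12\}$ | $\frac54$ |

Write $A=\bigcup_jA_j$ and $A'=\bigcup_jA'_j$. We use the following observation twice.

(∗) Let $\xi\in B\cup A'$ and $\xi'\in A$ agree outside $\{v,w\}$, with $\xi(w)=b$ and $\xi'(w)=r$. Then $m(w,b)=m(w,r)=0$.

Indeed, a child colored $r$ in $\sigma$ keeps that color in $\xi$, hence in $\xi'$, contradicting $\xi'(w)=r$. The color $b$ is treated in the same way.

Let $\xi\ne\xi'$, and write $\Phi$ for their distance. By symmetry the following cases suffice.

• *$\xi\in B$ and $\xi'\in B'$.* Let $w$ and $w'$ be their distinguished neighbors, and put $i=m(w,b)$ and $j=m(w',r)$. The difference in $f$ is $1+\phi_w+\phi'_{w'}$. The colorings differ at $v$, $w$ and $w'$, and at the $i+j$ children just counted. If $w\ne w'$, then $\Phi\ge3+i+j$, while $\phi_w\le1+i$ and $\phi'_{w'}\le1+j$. If $w=w'$, then $\Phi\ge2+i+j$, and the table gives $\phi(i,j)+\phi(j,i)\le1+i+j$.

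• *$\xi\in B$ and $\xi'\in O\cup O'$.* They differ at $w$, and also at $v$ if $\xi'\in O'$. Let $\Phi_0\in\{1,2\}$ count these forced differences. The difference in $f$ is $\Phi_0-1+\phi_w-h(\xi')$, which is positive and at most $\Phi_0+\frac12$. So we may assume $\Phi=\Phi_0$, and then $h(\xi')=h(\xi)$. By the definition of $B$, $h(\xi)$ is $\frac14$ if $m(w,b)\ge1$, and is $0$ otherwise. In both cases $\phi_w-h(\xi')\le1$.

• *$\xi\in B$ and $\xi'\in A\cup A'$.* They differ at $v$, and the difference in $f$ is at most $3$. If $\Phi=1$, then $\xi'\in A'_1$ with the same $w$, and the difference is exactly $1$. If $\Phi=2$, we need only consider $f(\xi')<-\frac14$. The classes $A'_j$ with $j\ge3$ are at distance at least $3$, which leaves two possibilities. If $\xi'\in A'_2$ and $f(\xi')=-\frac12$, then $w$ is one of its two neighbors colored $b$, so $m(w,b)=0$ and $f(\xi)\le\frac32$. If $\xi'\in A_1$, then (∗) applies and gives $f(\xi')=0$.

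• *$\xi,\xi'\in O\cup O'$.* Within one class the difference is at most $\frac12$. Between the classes it is $1$ if the colorings differ only at $v$, and at most $\frac32$ otherwise.

• *$\xi\in O\cup O'$ and $\xi'\in A_j\cup A'_j$.* Here $\Phi\ge1+j$. The difference is at most $\frac34$ if $j=0$, and at most $2$ otherwise.

• *$\xi\in A_i$ and $\xi'\in A_j$, with $i\le j$.* Here $\Phi\ge j-i$, and the difference is at most $2$. When $\Phi=1$, the ranges allow a difference above $1$ only for $(i,j)=(1,2)$. In that case the neighbor $w$ colored $r$ in $\xi$ is also colored $r$ in $\xi'$, and the difference is $\phi'_w+\gamma$, with $\gamma$ taken from $\xi'$. Either $\gamma=-\frac14$, or $\gamma=0$ and $\phi'_w\le1$. So the difference is at most $1$.

• *$\xi\in A'_i$ and $\xi'\in A_j$.* Here $\Phi\ge\max(i,j)$. The ranges settle every case except $i=j=\Phi=1$. There (∗) applies, and both values are $0$. ∎

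## 5 Analysis of the Flip Dynamics

We show that, under any coupling, the Hamming distance drifts upward whenever it is small. This requires a bound for individual pairs of colorings, which may differ at many vertices. Put $S=\lceil k^{1/17}\rceil$ and $L=S^3$.

Fix a coloring $\sigma$, a vertex $v$, and distinct colors $a,c$ with $c\ne\sigma(v)$. The *$(a,c)$-branches at $v$* are the $\{a,c\}$-clusters of $G-v$ that contain a neighbor of $v$ colored $c$. Let $W(v,a,c)$ be their union.

Let $r=\sigma(v)$, $b$ and $c$ be distinct colors, and let $w_1,\dots,w_\delta$ be the neighbors of $v$ colored $c$. Let $R_i$ be the $(r,c)$-branch and $B_i$ the $(b,c)$-branch containing $w_i$. We call these two branches *siblings*, and $w_i$ their *root*. The triple $(v,b,c)$ is *simple* if the $2\delta$ branches are disjoint, except that siblings share their root. Put
$$R=\{v\}\cup\bigcup_iR_i,\qquad B=\{v\}\cup\bigcup_iB_i.$$

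For a simple triple we give each of these sets a *score* $\omega$:
$$\omega(R_i)=\min\left\{\frac32,\ \frac{|R_i|+\mathbf 1[|B_i|\ge2]}{2}\right\},$$
$$\omega(R)=\begin{cases}-\omega(R_1)&\text{if }\delta=1,\\ -\frac12&\text{if }\delta=0,\text{ or if }\delta=2\text{ and }\min_i|R_i|=1,\\ \frac12&\text{otherwise}.\end{cases}$$
The scores of $B_i$ and $B$ are defined symmetrically. Let $Y_\alpha(v,b,c)$ be the total score of those of the $2\delta+2$ sets that have size $\alpha$. For a triple that is not simple, put $Y_\alpha=0$.

Let $\mu_\alpha$ be the mean of $Y_\alpha$ in the following limiting model. The number $\delta$ is Poisson$(x)$. The branch sizes are independent, and each is the size of a Poisson$(x)$ Galton–Watson tree. Such a tree has size $\alpha$ with probability
$$Q_\alpha=e^{-x\alpha}(x\alpha)^{\alpha-1}/\alpha!.$$

**Claim 7** *We have $\mu_\alpha\ge0$ for all $\alpha\ge2$. If $x>1/\kappa$, then $\mu_1>0$. If $x=\frac23$, then $\mu_1+\frac16\mu_2>0$.*

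For the first statement of Theorem 2, take $x$ slightly above $1/\kappa$ and put $\mu=\mu_1$. For the second, take $x=\frac23$ and put $\mu=\mu_1+\frac16\mu_2$. In either case, all permitted parameters satisfy
$$\sum_\alpha p_\alpha\mu_\alpha\ge\mu>0. \tag{3}$$

Call a coloring *tame* if it satisfies the following conditions.

- **(S1)** Every cluster, and every set $W(v,a,c)$, has at most $S$ vertices.
- **(S2)** For all $v$ and $b\ne\sigma(v)$, the triple $(v,b,c)$ is simple for all but $S$ colors $c$. For all $u\ne v$ and all $a$, there are at most $S$ colors $c$ for which $u$ has a neighbor colored $c$ in $W(v,a,c)$.
- **(S3)** For all $v$ and $b\ne\sigma(v)$,
$$\sum_\alpha\alpha\left|\frac1k\sum_cY_\alpha(v,b,c)-\mu_\alpha\right|\le\frac\mu4.$$

**Lemma 8** *In the model of section 3, $\sigma$ is tame with probability $1-e^{-\Omega(S)}$.*

**Lemma 9** *Let $\sigma$ and $\tau$ be tame and differ on a set $D$ with $1\le|D|\le L$. For large $k$, under every coupling of one step, the change $z$ in their Hamming distance satisfies $E[z]\ge\mu|D|/(2n)$.*

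**Proof of Theorem 2:** By Lemmas 4 and 8, we can fix a graph $G$ that satisfies the required degree bound and on which the colorings that are not tame have measure $e^{-\Omega(S)}$.

Consider a pair as in Lemma 9. By (S1), $|z|\le2S$, and each copy recolors a given vertex with probability at most $S/n$. Hence $E[\max(-z,0)]\le2S|D|/n$, and
$$E[z^2]\le2S\,E|z|\le2S\big(E[z]+4S|D|/n\big).$$
Put $\theta=\mu/(32S^2)$. Lemma 9 gives $\theta E[z^2]\le E[z]$, so
$$E[e^{-\theta z}]\le1-\theta E[z]+\theta^2E[z^2]\le1.$$

Let $\Phi_t$ be the distance between the copies at time $t$. Let $t_*$ be the first time at which they meet or one of them is not tame. Before $t_*$, a distance above $L$ cannot fall below $L-2S$ in one step. Therefore
$$E\big[e^{-\theta\Phi_{\min(t,t_*)}}\big]\le E\big[e^{-\theta\Phi_0}\big]+t\,e^{-\theta(L-2S)}.$$
Since $|\Omega|\ge2^n$, we have $\Pr[\Phi_0\le L]\le(nk)^L2^{-n}$. So the right side is at most $(t+1)e^{-\Omega(S)}$.

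Each copy is stationary, so the probability that either fails to be tame by time $t$ is also at most $(t+1)e^{-\Omega(S)}$. Thus the copies meet by time $t$ with probability at most $(t+1)e^{-\Omega(S)}$. This is $o(1)$ for $t\le\exp(k^{1/18})$. ∎

**Proof of Lemma 9:** A *move* of a coloring is one of its clusters, or the empty move. A move is *common* if it avoids $D$ and is a move of both $\sigma$ and $\tau$. Let $K$ be the set of colors that appear on $D$ in either coloring. Every move that is not common uses a color of $K$, and contains or is adjacent to a vertex of $D$.

Call a color $c\notin K$ *good* if the following hold in $\sigma$ for every $v\in D$, with $r=\sigma(v)$ and $b=\tau(v)$:

- the triple $(v,b,c)$ is simple;
- no other vertex of $D$ has a neighbor colored $c$ in $W(v,r,c)\cup W(v,b,c)$.

By (S2), all but $O(L^2S)$ colors are good. A move that is not common and uses no good color is *spoiled*. By (S1), each pair of colors gives $O(LS)$ moves that are not common. So there are $O(L^4S^2)$ spoiled moves.

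Let $c$ be good. The branches at $v\in D$ then avoid $D$, and no other vertex of $D$ extends them in either coloring. Hence the moves that use $c$ and are not common are exactly the following, for each $v\in D$:
$$R,B_1,\dots,B_\delta\ \text{ in }\sigma,\qquad\qquad B,R_1,\dots,R_\delta\ \text{ in }\tau.$$
Give these moves their scores. Give common moves the score $0$, and spoiled moves the score $-3S$. We claim that if $\sigma$ makes the move $M$ and $\tau$ makes the move $M'$, then
$$z\ge\omega(M)+\omega(M'). \tag{4}$$

If either move is spoiled, (4) follows from $z\ge-2S$. Assume that neither is, and write $M_0=M\setminus D$ and $M_0'=M'\setminus D$. A vertex of $M_0\cup M'_0$ becomes a disagreement unless it lies in both moves and they use the same pair of colors. A disagreement $v\in D$ disappears only if $(M,M')=(R,B)$ for this $v$ and a single good color. This leaves three cases.

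• *The moves use the same pair of colors, and $M_0\cap M'_0\ne\emptyset$.*

If one move is common, the two are equal and $z=0$. Otherwise they share a branch, so by goodness they belong to the same $v$. Up to symmetry, $(M,M')=(R,R_i)$, and $z=\sum_{j\ne i}|R_j|$. If $\delta=1$, both sides of (4) are $0$. If $\delta=2$ and $\min_j|R_j|=1$, then $z\ge1=-\frac12+\frac32$. Otherwise $z\ge2=\frac12+\frac32$.

• *$(M,M')=(R,B)$ for the same $v$ and $c$.*

Here $z\ge\delta-1$. The right side of (4) is $-1$ if $\delta=0$, is negative if $\delta=1$, and is at most $1$ if $\delta\ge2$.

• *In all other cases, $z=|M_0\cup M'_0|$.*

If one move is common, (4) holds because $\omega(M)\le|M_0|$ for every move. Assume neither is common. Let $e(M)=1$ if $M$ is a branch whose sibling has at least two vertices, and let $e(M)=0$ otherwise. Then $\omega(M)\le\frac12(|M_0|+e(M))$. So it suffices to show that the symmetric difference of $M_0$ and $M_0'$ has at least $e(M)+e(M')$ vertices.

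For siblings, the symmetric difference has $(|R_i|-1)+(|B_i|-1)$ vertices, which is enough. Suppose the moves are not siblings. If $M=B_i$, then by goodness the only moves of $\tau$ that contain $w_i$ and are neither common nor spoiled are $R_i$ and $B$. Both have already been treated, so $w_i\in M_0\setminus M_0'$. In the same way, if $M'$ is a branch, its root lies in $M_0'\setminus M_0$. This proves (4).

Take expectations in (4). The right side depends only on the two marginal distributions, so
$$nk\,E[z]\ge\sum_{v\in D}\ \sum_{c\text{ good}}\ \sum_\alpha p_\alpha Y_\alpha(v,\tau(v),c)-O(L^4S^4).$$
Including the colors that are not good changes the sum by $O(L^3S^2)$. Now use $p_\alpha\le\alpha$, (S3), (3) and $L^4S^4=S^{16}=o(k)$. We get $nk\,E[z]\ge\frac34\mu k|D|-o(k)$. ∎

**Proof of Lemma 8:** Condition on an $\eta'$-balanced $\sigma$, with $\eta'$ small. Explore a cluster or a set $W(v,a,c)$ by breadth-first search. The number of new vertices found from each vertex is dominated by a binomial variable of mean at most $x+\eta'<1$. So the sizes have uniformly exponential tails, and (S1) follows by a union bound.

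For a triple $(v,b,c)$, reveal the $w_i$, then explore the $(r,c)$-branches, and then the $(b,c)$-branches. Put $Z_c=1+|W(v,r,c)|+|W(v,b,c)|$. If the triple is not simple, the search finds a new edge to a vertex that it has already discovered. This has probability at most $\rho\,E[Z_c^2]=O(k^{-2})$.

Similarly, let $u\ne v$ and $c\notin\{a,\sigma(u),\sigma(v)\}$. Explore the $(a,c)$-branches at $v$ with $u$ deleted, and then reveal the edges at $u$. This shows that $u$ has a neighbor colored $c$ in $W(v,a,c)$ with probability $O(k^{-2})$.

In both situations, different colors $c$ involve disjoint sets of edges and are independent. So at least $S-3$ of the events occur with probability at most $O(1/k)^{S-3}$. A union bound gives (S2).

As $k\to\infty$ and $\eta'\to0$, the law of $\delta$ and the branch sizes converges to that of the limiting model, uniformly in $(v,b,c)$. We have $\sum_\alpha\alpha|Y_\alpha|\le3Z_c$, and $Y_\alpha=0$ for $\alpha>Z_c$. By the exponential tails, $E[Y_\alpha]\to\mu_\alpha$.

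Choose a constant $\alpha_0$ so large that $E\big[3Z_c\mathbf 1[Z_c>\alpha_0]\big]$ and $\sum_{\alpha>\alpha_0}\alpha|\mu_\alpha|$ are both below $\mu/20$. Apply Bernstein's inequality to $\sum_cZ_c\mathbf 1[Z_c>\alpha_0]$, and to $\sum_cY_\alpha$ for each $\alpha\le\alpha_0$. For small enough $\eta'$, this gives (S3) with probability $1-e^{-\Omega(k)}$. ∎

**Proof of Claim 7:** By symmetry, $\mu_\alpha$ is twice the contribution of $R$ and the $R_i$. The expected number of $R_i$ of size $\alpha$ is $xQ_\alpha$. A sibling is a single vertex with probability $q$. So the mean score of such an $R_i$ is $1-\frac q2$ for $\alpha=1$, is $\frac{3-q}{2}$ for $\alpha=2$, and is $\frac32$ for $\alpha\ge3$.

The set $R$ has size $\alpha$ with probability $Q_\alpha$. Given $|R|=\alpha\ge2$, the probability that $\delta=1$ is
$$\nu_\alpha=xq\,Q_{\alpha-1}/Q_\alpha=(1-1/\alpha)^{\alpha-2}.$$
This sequence is decreasing, and begins $1,\frac23,\frac9{16},\frac{64}{125}$. The conditional probability that $\delta=2$ and $\min_i|R_i|=1$ is $\frac13$ for $\alpha=3$. For $\alpha\ge4$ it is $x^2q^2Q_{\alpha-2}/Q_\alpha=\nu_\alpha\nu_{\alpha-1}$. Using $x\ge\frac23$ and $q>\frac12$, we obtain the following values.

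| $\alpha$ | $\mu_\alpha/(2Q_\alpha)$ |
|---|---|
| $1$ | $x(1-\frac q2)-\frac12$ |
| $2$ | $x\frac{3-q}{2}-(1-\frac q2)\ge\frac q6$ |
| $3$ | $\frac{3x}{2}-\frac{3-q}{3}-\frac16\ge\frac{2q-1}{6}>0$ |
| $4$ | $\frac{3x}{2}-\frac{27}{32}-\frac{3}{16}+\frac1{32}=\frac{3x}{2}-1\ge0$ |
| $\ge5$ | at least $\frac{3x}{2}-\frac32\nu_5-\frac12\nu_5\nu_4\ge1-0.768-0.144>0$ |

By (1), $\mu_1>0$ when $x>1/\kappa$. At $x=\frac23$ we have $q=0.5134\ldots$, $Q_1=q$ and $Q_2=\frac23q^2$. Hence
$$\mu_1+\tfrac16\mu_2=\tfrac q3\left(1-2q+\tfrac{q^2}{9}\right)>0,$$
because $2q-1<0.027$ and $q^2/9>0.029$. ∎

## 6 Conclusions

Vigoda's flips help against worst-case pairs of colorings. On the typical colorings of our graphs, the two tables of contributions show that they do not. As $x$ decreases to $1/\kappa$, the entry for single-site moves reaches zero while all the others remain positive. That entry is Molloy's calculation, which explains why his constant appears.

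For the flip dynamics with $p_1=1$, the best ratio $k/\Delta$ that path coupling can reach on general graphs, uniformly in $\Delta$, is therefore at least $1.489\ldots$, while the best ratio attained so far is $1.809$ [4]. Our theorems leave open whether one can pass $\kappa$ by changing the moves and the metric together. The proof of Theorem 1 also pairs each move with its reverse, and it would be interesting to know whether a nonreversible local chain can contract the Hamming metric below $\kappa\Delta$.
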